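# A Short Proof of the Half-Optimal Rate of Threshold Allocation for top-$k$ Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits TEAk, the batched sampling rule of Goldberger and Rudi (2026) for Bayesian top-$k$ selection. Their main theorem says that the exponential decay rate of its posterior expected opportunity cost is within a factor of two of the best possible. We give a short, self-contained proof. The quantities that drive the rule are expressed through two independent draws from the posterior, and one elementary Laplace estimate then gives the exponent of each. The only probabilistic limit theorem used is the strong law of large numbers. The proof also dispenses with the boundedness assumptions of the original theorem, so it covers the standard conjugate priors without truncation.

## 1. Introduction

This paper concerns a decision maker who must choose the $k$ best of several items and can learn their values only through noisy samples. A sampling rule can be judged by the exponential rate at which it drives down the posterior expected opportunity cost (EOC) of the selection. Goldberger and Rudi (2026), henceforth GR, introduce the rule TEAk, which compares all items with a common threshold and chooses each batch to minimize a separable surrogate loss. Their main result, Theorem 2, is that the rate of TEAk exists and is at least half of the optimal rate.

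The benchmark comes from Russo (2020), who identifies the optimal posterior rate for $k=1$ and shows that top-two sampling with a fair coin attains at least half of it. His analysis needs a bounded parameter space, a bounded derivative of the log-partition function, and a prior density bounded above and away from zero. GR inherit these conditions. For top-two rules, Qin et al. (2017) and Shang et al. (2020) treat unrestricted Gaussian and Bernoulli models by arguments specific to those families.

Two other lines of work bear on the proof. Ryzhov (2016) obtains limiting sampling ratios for expected improvement by comparing the decay rates of the items' scores. Kaufmann and Kalyanakrishnan (2013) measure the difficulty of subset selection by a sum of inverse divergences to a separating point. Both ideas have counterparts in the analysis of TEAk.

The proof in GR is the only one we know. It imports five results from Russo (2020) and adds separate estimates for the posterior variance, its contraction under further sampling, the predictive variance, and the surrogate loss. It then passes from error probabilities to EOC through a pairwise formula for the rate and a family of separated alternatives.

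**Our approach.** Two observations replace this analysis. The first is that two independent posterior draws describe what TEAk computes. The value of one more sample is an exact integral involving the event that the draws fall on opposite sides of a point. The expected variance after sampling is bounded below by the squared distance between the draws, discounted by their Hellinger affinity. The second observation is that Laplace's estimate applies to a posterior expectation as easily as to a posterior probability: the exponent depends only on where the integrand is positive. Consistency, the variance estimates, the value of a sample, and EOC itself thus become different choices of integrand in one lemma.

The tools are classical. Exponential estimates for posteriors go back to Berk (1966); see also Ganesh and O'Connell (1999) and Shalizi (2009). Our version is closest to Russo (2020, Proposition 5), which treats indicators of open sets. The two-draw function we use is, up to centering and normalization, the zero-bias density of Goldstein and Reinert (1997, Lemma 2.1). Bounding estimation risk by a Hellinger affinity is in the tradition of Le Cam (1973). We prove what we need directly.

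From GR we keep the outline of the allocation argument: no item is abandoned, the threshold converges, and exchanging one sample balances the exponents. Our Lemma 1(ii) is a variant of one of their inequalities, and Lemma 4 recasts their final comparison of rates.

**Results and theoretical guarantees.** Theorem 1 contains GR's Theorem 2 in full. It allows every $k$, item-specific exponential families, varying bounded batch sizes, and every true mean vector with a positive top-$k$ gap. It identifies the limiting rate of both EOC and the posterior error probability. None of the three boundedness conditions is needed.

We set up the problem in §2 and derive the two-draw formulas in §3. The guarantees are stated in §4 and discussed in §5. The appendices contain the proofs.

## 2. Model and objective

There are $I$ items with unknown means $\theta_1,\dots,\theta_I$ in an open interval $\mathcal J\subseteq\mathbb R$, possibly unbounded, and $1\le k<I$. Item $i$ has prior $\Pi_{i,0}$. Given $\theta_i$, its observations $Y_{i,1},Y_{i,2},\dots$ are i.i.d. with mean $\theta_i$ and density or mass function $p_i(\cdot\mid\theta_i)$. Different items are independent.

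**Assumption 1 (Exponential-family model).** *For each item, the prior and every posterior have a positive density on $\mathcal J$, and under each of them $\theta_i$ and the next observation have finite second moments. Moreover,*
$$p_i(y\mid x)=h_i(y)\exp\{\eta_i(x)T_i(y)-A_i(\eta_i(x))\},$$
*where $T_i$ is strictly increasing and $\eta_i(\mathcal J)$ is an open interval.*

This is implied by Assumptions 1 and 2 of GR. We recall the standard properties of such families. The function $A_i$ is smooth and strictly convex, and $A_i'$ is the mean of $T_i(Y)$. Likelihood ratios are monotone, so $\eta_i$ is an increasing bijection between open intervals and hence continuous. Writing $\eta=\eta_i(x)$ and $\eta'=\eta_i(x')$, the Kullback–Leibler divergence and the Hellinger affinity are
$$d_i(x,x')=A_i(\eta')-A_i(\eta)-A_i'(\eta)(\eta'-\eta),$$
$$\rho_i(x,x'):=\int\sqrt{p_i(\cdot\mid x)\,p_i(\cdot\mid x')}=\exp\Big\{A_i\big(\tfrac{\eta+\eta'}2\big)-\tfrac12A_i(\eta)-\tfrac12A_i(\eta')\Big\}.$$
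Both are jointly continuous, with $d_i(x,x)=0$ and $\rho_i(x,x)=1$. The divergence increases strictly as $x'$ moves away from $x$ in either direction.

After an optional warm-up, round $t=1,2,\dots$ assigns $\Delta_i^t$ samples to item $i$, where $\sum_i\Delta_i^t=B_t$ and $1\le B_t\le B$ for a fixed $B$. Let $N_i(t)$ count the samples of item $i$ taken before round $t$. Put $N(t):=\sum_iN_i(t)$ and $\widehat w_i(t):=N_i(t)/N(t)$. We use $\mathbb E_t$ and $\mathbb P_t$ for the posterior given these samples, and $\mu_i(t)$ and $v_i(t)$ for the posterior mean and variance of $\theta_i$.

Let $x_{[1]}\ge\dots\ge x_{[I]}$ be the ordered entries of a vector $\boldsymbol x$, and let $S_k(\boldsymbol x)$ index the $k$ largest. The objective is
$$\mathrm{EOC}_t:=\mathbb E_t\big[\mathrm{OC}(S_k(\boldsymbol\mu(t)),\boldsymbol\theta)\big],\qquad \mathrm{OC}(S,\boldsymbol x):=\sum_{i\in S_k(\boldsymbol x)}x_i-\sum_{i\in S}x_i .$$

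## 3. Surrogate objective via two posterior draws

### 3.1. Sequential algorithm

We first recall GR's rule. Define
$$H(\boldsymbol x,q):=\sum_{i=1}^I\frac1{d_i(x_i,q)},$$
a continuous map from $\mathcal J^I\times\mathcal J$ to $(0,\infty]$. In round $t$, the threshold $q^\dagger(t)$ is a minimizer of $H(\boldsymbol\mu(t),\cdot)$ on $[\mu_{[k+1]}(t),\mu_{[k]}(t)]$. Since $H$ is infinite at both endpoints, the minimizer is interior unless the interval is a single point.

Let $\bar v_i(t,m)$ be the expected posterior variance of $\theta_i$ after $m$ further observations, and set
$$c_i(t,m):=\sqrt{\frac{\bar v_i(t,m)}{v_i(t)}},\qquad \ell_{i,t}(m):=\mathbb E_t\Big[\big(q^\dagger(t)-\mu_i(t)-c_i(t,m)(\theta_i-\mu_i(t))\big)^+\Big].$$
TEAk chooses any $\boldsymbol\Delta^t\in\mathbb Z_{\ge0}^I$ that minimizes $\sum_i\ell_{i,t}(\Delta_i)$ subject to $\sum_i\Delta_i=B_t$.

Write $D_{i,t}(m):=\ell_{i,t}(m)-\ell_{i,t}(m+1)$ for the marginal decrease. Moving one sample from $i$ to $j$ cannot improve an optimal batch, so
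$$D_{i,t}(\Delta_i^t-1)\ge D_{j,t}(\Delta_j^t)\qquad\text{whenever }\Delta_i^t\ge1\text{ and }j\ne i. \tag{1}$$
Both arguments in (1) lie in $\{0,\dots,B-1\}$.

### 3.2. The marginal decrease

Fix an item and a round, and drop them from the notation. Thus $q=q^\dagger(t)$, $c_m=c_i(t,m)$, $\bar v_m=\bar v_i(t,m)$, and $\mathbb E=\mathbb E_t$. Let $Y$ be a further observation, and let $\theta'$ be an independent copy of $\theta$ under the posterior. Define
$$G(z):=\mathbb E\big[(\theta'-\theta)\mathbf 1\{\theta<z<\theta'\}\big].$$
Then $0\le G\le\mathbb E|\theta-\theta'|$ everywhere, and $G>0$ on $\mathcal J$.

**Lemma 1 (Two-draw formulas).** *We have $1=c_0>c_1>\dots>0$, and for every $m\ge0$:*

(i) $\bar v_m\ge\frac12\mathbb E\big[(\theta-\theta')^2\rho(\theta,\theta')^{2m}\big]$.

(ii) $c_m-c_{m+1}\ge c_m^4\,v/(2\,\mathbb E[Y^2])$.

(iii) $\displaystyle D(m)=\int_{c_{m+1}}^{c_m}G\Big(\mu+\frac{q-\mu}{c}\Big)\,dc$.

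Part (iii) is exact, and it is the same formula for items above and below the threshold. The other two parts control its interval of integration. Part (i) will place that interval near $1$, and part (ii) will keep it from being exponentially short. As a result, $D(m)$ has the same exponent as $G(q)$.

## 4. Theoretical guarantees

Fix true means $\boldsymbol\theta^0\in\mathcal J^I$ with $\theta_1^0\ge\dots\ge\theta_k^0>\theta_{k+1}^0\ge\dots\ge\theta_I^0$, and abbreviate $K_i(x):=d_i(\theta_i^0,x)$. By the strong law of large numbers, almost surely under $\boldsymbol\theta^0$,
$$\frac1n\sum_{s=1}^nT_i(Y_{i,s})\longrightarrow A_i'(\eta_i(\theta_i^0))\qquad\text{for every }i. \tag{2}$$
All the limits below hold on this one event, and the remaining arguments are deterministic.

### 4.1. Posterior expectations

Call a function $f\ge0$ *admissible* if it is integrable under the prior and the set $\{f>0\}$ is open. We use the conventions $\inf\varnothing=-\log0=\infty$.

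**Lemma 2 (Laplace estimate).** *The following hold for any sampling rule and any admissible $f$.*

(i) *If $N_i(t)\to\infty$, and $\theta_i'$ is an independent posterior copy of $\theta_i$, then*
$$-\frac{\log\mathbb E_t[f(\theta_i,\theta_i')]}{N_i(t)}\longrightarrow\inf_{f(x,x')>0}\{K_i(x)+K_i(x')\}.$$

(ii) *If $\widehat{\boldsymbol w}(t)\to\boldsymbol w$ and every $w_i>0$, then*
$$-\frac{\log\mathbb E_t[f(\boldsymbol\theta)]}{N(t)}\longrightarrow\inf_{f(\boldsymbol x)>0}\sum_iw_iK_i(x_i).$$

We call the limit the *exponent* of $f$. In part (i), the exponent is positive if $f$ vanishes in a neighborhood of $(\theta_i^0,\theta_i^0)$, and it is zero otherwise.

### 4.2. The optimal exponential rate

Let $\mathrm{Alt}:=\{\boldsymbol x\in\mathcal J^I:x_i<x_j\text{ for some }i\le k<j\}$. Ties have posterior probability zero, so $\mathbb P_t(\boldsymbol\theta\in\mathrm{Alt})$ is the posterior error probability $\mathbb P_t(S_k(\boldsymbol\theta)\ne S_k(\boldsymbol\theta^0))$. For probability vectors $\boldsymbol w$, define
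$$\Gamma(\boldsymbol w):=\inf_{\boldsymbol x\in\mathrm{Alt}}\sum_iw_iK_i(x_i),\qquad\Gamma^*:=\sup_{\boldsymbol w}\Gamma(\boldsymbol w).$$

**Proposition 1 (Rates of general sampling rules).**

(i) *If $\widehat{\boldsymbol w}(t)\to\boldsymbol w$ and every $w_i>0$, then $-\log\mathrm{EOC}_t/N(t)\to\Gamma(\boldsymbol w)$.*

(ii) *Under any sampling rule, $\limsup_t-\log\mathrm{EOC}_t/N(t)\le\Gamma^*$.*

*The same statements hold for the posterior error probability.*

The two criteria share a rate because the opportunity cost of $\{1,\dots,k\}$ and the indicator of $\mathrm{Alt}$ are positive on the same set. Part (ii) is not used to prove Theorem 1. It confirms that $\Gamma^*$ remains the right benchmark without the boundedness assumptions.

### 4.3. The rate of TEAk

We begin with a single item. The next lemma follows by applying Lemma 2(i) to the expectations in Lemma 1.

**Lemma 3 (Exponent of the marginal decrease).** *Suppose $N_i(t)\to\infty$ under some sampling rule, and fix $m\ge0$.*

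(i) *$\mu_i(t)\to\theta_i^0$ and $D_{i,t}(m)\to0$.*

(ii) *If also $q^\dagger(t)\to q_0\in\mathcal J\setminus\{\theta_i^0\}$, then $-\log D_{i,t}(m)/N_i(t)\to K_i(q_0)$.*

To identify the limit of the threshold we use GR's Assumption 3, which is needed only at the true means.

**Assumption 2 (Unique threshold).** *$H(\boldsymbol\theta^0,\cdot)$ has exactly one minimizer $q^\dagger$ on $(\theta_{k+1}^0,\theta_k^0)$.*

By (1) and Lemma 3, TEAk should equalize the products $N_i(t)K_i(q^\dagger)$. The proportions that do so are
$$w_i^\dagger:=\frac r{K_i(q^\dagger)},\qquad r:=\frac1{H(\boldsymbol\theta^0,q^\dagger)}>0 .$$

**Lemma 4 (The factor of two).** $r\le\Gamma(\boldsymbol w^\dagger)\le\Gamma^*\le2r$.

**Theorem 1 (Exponential rate of TEAk).** *Under Assumptions 1 and 2, TEAk almost surely satisfies $\widehat{\boldsymbol w}(t)\to\boldsymbol w^\dagger$ and*
$$\lim_{t\to\infty}-\frac{\log\mathrm{EOC}_t}{N(t)}=\lim_{t\to\infty}-\frac{\log\mathbb P_t(S_k(\boldsymbol\theta)\ne S_k(\boldsymbol\theta^0))}{N(t)}=\Gamma(\boldsymbol w^\dagger)\ge\frac12\Gamma^*.$$

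**Remark 1.** The Gaussian, Bernoulli, Poisson, gamma, and lognormal conjugate pairs in GR's Remark 1 satisfy Assumption 1, and their Remark 3 verifies Assumption 2 for them. Theorem 1 therefore applies to all five without truncating the priors.

### 4.4. Illustration

The constant $1/2$ cannot be improved for TEAk. Take unit-variance Gaussian observations, $k=1$, and $\boldsymbol\theta^0=(1,-1,-M)$ with $M>1$, so that $K_i(x)=(x-\theta_i^0)^2/2$. The first two terms of $H(\boldsymbol\theta^0,\cdot)$ sum to at least $4$ on $(-1,1)$, so $r\le1/4$. Raising the third mean just above $1$ gives a point of $\mathrm{Alt}$, and hence
$$\Gamma(\boldsymbol w^\dagger)\le r\,\frac{K_3(1)}{K_3(q^\dagger)}\le\frac14\Big(\frac{M+1}{M-1}\Big)^2 .$$
On the other hand, for fixed $\varepsilon\in(0,1)$ and large $M$, the proportions $(\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon)$ have rate $(1-\varepsilon)/2$. Together with Lemma 4, this shows that $\Gamma(\boldsymbol w^\dagger)/\Gamma^*\to1/2$ as $M\to\infty$.

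## 5. Discussion

The guarantee for TEAk follows from the two-draw formulas, one Laplace estimate, and a short balancing argument. Boundedness is unnecessary because convexity makes the random error in the log-likelihood small relative to $1+K_i$ on the whole parameter space. As in GR, the batch sizes are bounded, the limiting threshold is assumed unique, and the conclusion concerns posterior quantities. We make no claim about frequentist error rates.

## References

Berk RH (1966) Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37(1):51–58.

Ganesh A, O'Connell N (1999) An inverse of Sanov's theorem. *Statist. Probab. Lett.* 42(2):201–206.

Goldberger M, Rudi N (2026) A simple and general approach to top-$k$ selection. arXiv:2610.26407.

Goldstein L, Reinert G (1997) Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7(4):935–952.

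Kaufmann E, Kalyanakrishnan S (2013) Information complexity in bandit subset selection. *Proc. 26th Conf. Learning Theory*, PMLR 30:228–251.

Le Cam L (1973) Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1(1):38–53.

Qin C, Klabjan D, Russo D (2017) Improving the expected improvement algorithm. *Adv. Neural Inform. Processing Systems* 30.

Russo D (2020) Simple Bayesian algorithms for best-arm identification. *Oper. Res.* 68(6):1625–1647.

Ryzhov IO (2016) On the convergence rates of expected improvement methods. *Oper. Res.* 64(6):1515–1528.

Shalizi CR (2009) Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Statist.* 3:1039–1074.

Shang X, de Heide R, Kaufmann E, Ménard P, Valko M (2020) Fixed-confidence guarantees for Bayesian best-arm identification. *Proc. AISTATS*. arXiv:1910.10945.

## Appendix A. Proofs for §3

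**Proof of Lemma 1(i).** Let $p_x$ be the joint density of $m$ observations with mean $x$, and let $\bar p:=\mathbb E[p_\theta]$ be their predictive density. Observing them multiplies the posterior density at $x$ by $p_x/\bar p$. A variance is half the mean squared difference of two independent draws, so averaging the updated variance against $\bar p$ gives
$$\bar v_m=\frac12\,\mathbb E\Big[(\theta-\theta')^2\int\frac{p_\theta\,p_{\theta'}}{\bar p}\Big].$$
Since $\int\bar p=1$, Cauchy–Schwarz bounds the inner integral below by $\big(\int\sqrt{p_\theta p_{\theta'}}\big)^2=\rho(\theta,\theta')^{2m}$. In particular, $c_m>0$. ∎

**Proof of Lemma 1(ii).** Let $\hat\theta$ be the posterior mean after $m$ further observations, and let $Y$ be the observation after those. Given $\theta$ and the first $m$ observations, $Y$ has mean $\theta$. Hence $\mathbb E[(\theta-\hat\theta)Y]=\mathbb E[(\theta-\hat\theta)\theta]=\bar v_m$. The posterior mean minimizes mean squared error, so
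$$\bar v_{m+1}\le\min_{\lambda\in\mathbb R}\mathbb E\big[(\theta-\hat\theta-\lambda Y)^2\big]=\bar v_m-\frac{\bar v_m^2}{\mathbb E[Y^2]}.$$
Thus $c_m$ decreases strictly from $c_0=1$. Divide by $v$ and use $c_m^2-c_{m+1}^2\le2(c_m-c_{m+1})$. ∎

**Proof of Lemma 1(iii).** For $c>0$, write $z=\mu+(q-\mu)/c$. The Lipschitz function $c\mapsto(q-\mu-c(\theta-\mu))^+$ has derivative $(\mu-\theta)\mathbf 1\{\theta<z\}$ almost everywhere. The expectation of this derivative is
$$\mathbb E[(\theta'-\theta)\mathbf 1\{\theta<z\}]=G(z),$$
because the event that both draws are below $z$ contributes zero by symmetry. Integrate over $c\in[c_{m+1},c_m]$ and apply Fubini's theorem. ∎

## Appendix B. Proofs for §4

### B.1. Posterior expectations

**Proof of Lemma 2.** Put $\eta_i^0:=\eta_i(\theta_i^0)$. After $n$ observations, the posterior of item $i$ is proportional to $e^{-\Lambda_{i,n}}\,\Pi_{i,0}$, where
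$$\Lambda_{i,n}(x):=\sum_{s=1}^n\log\frac{p_i(Y_{i,s}\mid\theta_i^0)}{p_i(Y_{i,s}\mid x)}=nK_i(x)-(\eta_i(x)-\eta_i^0)\sum_{s=1}^n\{T_i(Y_{i,s})-A_i'(\eta_i^0)\}.$$
As a function of the natural parameter, $K_i$ is convex, nonnegative, and zero only at $\eta_i^0$. It therefore grows at least linearly outside a neighborhood of $\eta_i^0$, so $|\eta_i(x)-\eta_i^0|\le C(1+K_i(x))$ for some constant $C$. By (2), there are $\varepsilon_{i,n}\to0$ such that
$$|\Lambda_{i,n}(x)-nK_i(x)|\le n\,\varepsilon_{i,n}(1+K_i(x))\qquad\text{for all }x\in\mathcal J. \tag{3}$$

In part (i), take $s_t=N_i(t)$ and $K=K_i(x)+K_i(x')$. In part (ii), take $s_t=N(t)$ and $K=\sum_iw_iK_i(x_i)$, and note that $K_i\le K/w_i$. In either case, let $\nu$ be the product prior. Summing (3) over the coordinates shows that the joint posterior is proportional to $e^{-\Lambda_t}\nu$, where $|\Lambda_t-s_tK|\le s_t\varepsilon_t(1+K)$ and $\varepsilon_t\to0$.

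We may assume $f\not\equiv0$. Let $\kappa:=\inf_{f>0}K$ and $\delta>0$. The set $V:=\{f>0,\ K<\kappa+\delta\}$ is open and nonempty, so $\int_Vf\,d\nu>0$. Once $\varepsilon_t<1$,
$$e^{-s_t\{(1+\varepsilon_t)(\kappa+\delta)+\varepsilon_t\}}\int_Vf\,d\nu\ \le\ \int fe^{-\Lambda_t}d\nu\ \le\ e^{-s_t\{(1-\varepsilon_t)\kappa-\varepsilon_t\}}\int f\,d\nu. \tag{4}$$
Since $\delta$ is arbitrary, the middle integral is $e^{-s_t\kappa+o(s_t)}$. For $f=1$ we have $\kappa=0$, so the normalizing constant is $e^{o(s_t)}$. Taking the ratio proves both parts. ∎

**Proof of Lemma 3.** We use the notation of §3.2, write $n=N_i(t)$, and apply Lemma 2(i). Every integrand below is admissible by Assumption 1.

For part (i), the function $(|x-\theta^0|-\delta)^+$ has positive exponent for every $\delta>0$. Hence $\mathbb E|\theta-\theta^0|\to0$, and so $\mu\to\theta^0$. By Lemma 1(iii), $0\le D(m)\le\mathbb E|\theta-\theta'|\to0$.

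For part (ii), we first locate the interval $[c_{m+1},c_m]$. The functions $\frac12(x-x')^2$ and $\mathbb E[Y^2\mid\theta=x]$ have exponent zero, so $v=e^{o(n)}$ and $\mathbb E[Y^2]=e^{o(n)}$. For $\delta\in(0,1)$, the function
$$f(x,x'):=\tfrac12(x-x')^2\big(1-\delta-\rho(x,x')^{2m+2}\big)^+$$
vanishes near $(\theta^0,\theta^0)$ and so has positive exponent. By Lemma 1(i),
$$c_{m+1}^2\ge1-\delta-\frac{\mathbb E[f(\theta,\theta')]}{v}\longrightarrow1-\delta.$$
As $\delta$ is arbitrary, both $c_{m+1}$ and $c_m$ tend to $1$. Lemma 1(ii) then gives $c_m-c_{m+1}=e^{o(n)}$.

It follows that, for any $\delta>0$, the argument of $G$ in Lemma 1(iii) is eventually within $\delta$ of $q_0$ throughout the interval of integration. With $g_a(x,x'):=(x'-x)^+\mathbf 1\{x<q_0-a,\ x'>q_0+a\}$, we get
$$\mathbb E[g_\delta(\theta,\theta')]\le\frac{D(m)}{c_m-c_{m+1}}\le\mathbb E[g_{-\delta}(\theta,\theta')].$$
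For small $|a|$, the exponent of $g_a$ is $K_i(q_0-a)$ if $q_0<\theta^0$ (take $x'=\theta^0$), and it is $K_i(q_0+a)$ if $q_0>\theta^0$ (take $x=\theta^0$). Both tend to $K_i(q_0)$ as $a\to0$, which proves the claim. ∎

### B.2. The optimal exponential rate

**Proof of Proposition 1(i).** By Lemma 3(i), $S_k(\boldsymbol\mu(t))=\{1,\dots,k\}$ for large $t$. The function $\mathrm{OC}(\{1,\dots,k\},\boldsymbol x)$ lies between $0$ and $\sum_i|x_i|$, and it is positive exactly on the open set $\mathrm{Alt}$. Apply Lemma 2(ii) to this function and to $\mathbf 1_{\mathrm{Alt}}$. ∎

**Proof of Proposition 1(ii)** (not needed for Theorem 1). By (4), each normalizing constant $\int e^{-\Lambda_{i,n}}d\Pi_{i,0}$ is $e^{o(n)}$. With (3), this shows that the logarithm of the joint posterior-to-prior density ratio is $-\sum_iN_i(t)K_i(x_i)+o(N(t))$, uniformly on compact subsets of $\mathcal J^I$. An item whose count stays bounded contributes only $O(1)$ to the error.

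Pass to a subsequence that attains the limit superior, along which $\widehat{\boldsymbol w}(t)\to\boldsymbol w$ and $S_k(\boldsymbol\mu(t))$ is a fixed set $S$. If $\mathrm{OC}(S,\boldsymbol x)>0$, integrating over arbitrarily small neighborhoods of $\boldsymbol x$ bounds the limit superior by $\sum_iw_iK_i(x_i)$. For $S=\{1,\dots,k\}$, the infimum of these bounds is $\Gamma(\boldsymbol w)\le\Gamma^*$. For any other $S$, take $\boldsymbol x=\boldsymbol\theta^0$ to get the bound $0$. For the error probability, use neighborhoods of points of $\mathrm{Alt}$ in the same way. ∎

### B.3. The rate of TEAk

**Proof of Lemma 4.** Suppose $x_i<x_j$ with $i\le k<j$. Then $x_i\le q^\dagger$ or $x_j\ge q^\dagger$, so $w_i^\dagger K_i(x_i)\ge r$ or $w_j^\dagger K_j(x_j)\ge r$. Hence $\Gamma(\boldsymbol w^\dagger)\ge r$.

Now fix any probability vector $\boldsymbol w$. For each $q\in[\theta_{k+1}^0,\theta_k^0]$, some item has $w_iK_i(q)\le r$, since otherwise $1=\sum_iw_i>rH(\boldsymbol\theta^0,q)\ge1$. The interval is therefore the union of its two closed subsets
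$$\Big\{q:\min_{i\le k}w_iK_i(q)\le r\Big\}\qquad\text{and}\qquad\Big\{q:\min_{j>k}w_jK_j(q)\le r\Big\}.$$
The first contains $\theta_k^0$ and the second contains $\theta_{k+1}^0$, so by connectedness they share a point $q$. Choose $i\le k<j$ attaining the two minima there. Replacing coordinates $i$ and $j$ of $\boldsymbol\theta^0$ by $q$ gives a point in the closure of $\mathrm{Alt}$. Thus $\Gamma(\boldsymbol w)\le w_iK_i(q)+w_jK_j(q)\le2r$. ∎

**Proof of Theorem 1.** We first show that every $N_j(t)\to\infty$. Each posterior mean converges to a point of $\mathcal J$, either by Lemma 3(i) or because it is eventually constant. Hence $q^\dagger(t)$ stays in a compact subset of $\mathcal J$. Suppose item $j$ is sampled only finitely often. Then $D_{j,t}(0)$ is eventually a fixed continuous function of $q^\dagger(t)$. This function is positive on $\mathcal J$ by Lemma 1(iii), because $c_1<c_0=1$ and $G>0$ on $\mathcal J$. So $D_{j,t}(0)$ is bounded away from zero. Some item $i$ is sampled infinitely often, and $\max_{m<B}D_{i,t}(m)\to0$ by Lemma 3(i). This contradicts (1).

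Consequently $\boldsymbol\mu(t)\to\boldsymbol\theta^0$. For large $t$ the point $q^\dagger$ lies between $\mu_{[k+1]}(t)$ and $\mu_{[k]}(t)$, so $H(\boldsymbol\mu(t),q^\dagger(t))\le H(\boldsymbol\mu(t),q^\dagger)$. By continuity, every limit point $\bar q\in[\theta_{k+1}^0,\theta_k^0]$ of $q^\dagger(t)$ satisfies $H(\boldsymbol\theta^0,\bar q)\le H(\boldsymbol\theta^0,q^\dagger)<\infty$. Such a point is not an endpoint, and Assumption 2 gives $\bar q=q^\dagger$. Thus $q^\dagger(t)\to q^\dagger$.

Put $M_i(t):=N_i(t)K_i(q^\dagger)$ and fix $\varepsilon>0$. By (1) and Lemma 3(ii), in every sufficiently late round in which item $i$ is sampled, $M_i(t)\le(1+\varepsilon)M_j(t)$ for all $j$. Apply this at the most recent such round. Since $M_j$ is nondecreasing and a round adds at most $B$ samples,
$$M_i(t)\le(1+\varepsilon)M_j(t)+BK_i(q^\dagger)\qquad\text{for all }i,j\text{ and all large }t.$$
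Hence $M_i(t)/M_j(t)\to1$ for all $i,j$, which means $\widehat{\boldsymbol w}(t)\to\boldsymbol w^\dagger$. By Proposition 1(i), both limits in the theorem exist and equal $\Gamma(\boldsymbol w^\dagger)$. By Lemma 4, $\Gamma(\boldsymbol w^\dagger)\ge r\ge\Gamma^*/2$. ∎
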